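# The Price of an Unknown Eigenvalue Gap in Restless Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the restless bandit model considered here, the played arm follows an unknown reversible Markov chain and the other arms evolve arbitrarily. The Adaptive Sequencing Rules (ASR) algorithm of Gafni and Cohen moves the mean hitting time $M$ from the $\log t$ term of the regret to a $\log\log t$ term, but it must be tuned with a bound on the eigenvalue gap. We determine what such a bound is worth. Suppose the player is told that all relaxation times are at most $B\le\infty$. A bad arm with reward gap $\Delta$, true relaxation time $\tau$ and state space $S$ then costs, in the worst case,

$$\Theta\left(\frac{\tau\log t}{\Delta}+\min\left\{B\log t,\ \Delta M\Big(\frac{\log t}{\log(e+M/\tau)}+\log|S|\Big)\right\}\right).$$

The constants are universal, and the result holds at all horizons beyond a polynomial in the system parameters. We prove a lower bound and give an algorithm that matches it. Thus a loose bound costs only additively, while with no bound the hitting time returns to the leading term. In particular, no policy that estimates the eigenvalue gap online can keep the guarantee of ASR.

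## I. Introduction

In a restless multi-armed bandit (RMAB), a player repeatedly selects one of $N$ arms whose states may change whether or not they are selected. We study the version in [1], [3]. The selected arm pays its current state and moves according to an unknown Markov chain. Nothing is assumed about the passive arms. The standard application is channel selection with unknown channel statistics.

### A. Performance Measure

As in [1]–[3], regret is measured against the highest stationary mean reward. Logarithmic growth in time has long been known to be attainable. The remaining question, which motivates [1], is how the regret must scale with the system parameters.

### B. Existing Approaches and Their Prior Knowledge

The regenerative cycle algorithm (RCA) [2] has a regret bound of order $M\log t$. Deterministic sequencing of exploration and exploitation (DSEE) [3] avoids regenerative cycles, but explores all bad arms at a common rate. ASR [1] learns a separate rate for each arm, and its explicit hitting-time term is $M\log\log t$.

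All three logarithmic guarantees use a tuning constant proportional to an upper bound $B$ on the relaxation times, that is, on the inverse eigenvalue gaps. Exploration grows in proportion to $B$, however fast the arms actually mix. It is suggested in [1], on the basis of simulations, that tuning parameters can be estimated online. We ask what this costs for the eigenvalue gap.

### C. Main Results

1. *A lower bound for every $B$.* Theorem 1 constructs instances that force the regret in the abstract on every policy with regret at most $\sqrt t$ on finitely many alternatives. Without a gap bound, a three-state arm with constant relaxation time can force regret of order $(M/\log M)\log t$.

2. *A matching algorithm.* Theorem 2 attains the same expression under arbitrary passive dynamics, up to one additive hitting time of the best arm. The algorithm knows only the state spaces and $B$, which may be infinite. Its bound has no unspecified instance-dependent constant.

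3. *Consequences for ASR.* The coefficient $B/\Delta$ in its bound can be reduced to $\tau/\Delta+B$, and no further when hitting times are large. Without $B$, its guarantee cannot be kept even up to a factor $o(M^{1/4}/\log M)$.

### D. Related Work

Change-of-measure lower bounds originate in [4]. For rested arms, asymptotically optimal policies for one-parameter families appear in [5], [6], and [7] studies KL-based indices without that parametrization. For controlled Markov chains, the optimal coefficient of $\log t$ is expressed as a variational problem [8], [9]. Sethi et al. [10] obtain the analogous characterization for sequential tests. Their Pinsker-type estimate involves the Poisson solution of the competing chain, so it degenerates when that chain may mix arbitrarily slowly. These results do not give the worst-case scaling in $\tau$, $M$ and $B$.

Hira et al. [11] study arms with hidden states. They show that rarely switching algorithms have superlogarithmic regret without prior knowledge, and that a known bias bound restores logarithmic regret. Zamir et al. [12] prove a price of adaptivity in the burn-in terms of minimax regret for Markov decision processes. Here the states are observed, and the price appears in the coefficient of $\log t$.

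Several ingredients come from earlier work. Hsu et al. [13] construct empirical confidence intervals for the eigenvalue gap, and use rarely visited states in their lower bounds. The form $\tau/\Delta+B$ parallels the variance-plus-range bound of UCB-V [14]. Using block variances to offset a loose relaxation bound is an idea from MCMC mean estimation [15]. We also use the operator comparison of [16], exponential martingales in the style of [17], slicing of functions as in [18], and spectral sparsification [19], [20]. The stitching of sample paths is taken from ASR, and the use of returns to end epochs from RCA.

## II. System Model and Problem Formulation

Arm $i\in\{1,\dots,N\}$, $N\ge2$, has a known finite state space $S^i\subset(0,1]$ with $|S^i|\ge2$. Its unknown transition matrix $P^i$ is irreducible, aperiodic and reversible. A played arm reveals and pays its state.

If arm $i$ is played in state $x$ and played again at the next time, its next state has conditional law $P^i(x,\cdot)$ given the past. The first state after a pause is arbitrary and may depend on the past. One admissible case is that of *frozen* passive arms, in which the observations of each arm form one Markov trajectory, independent of the others.

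Let $\mu_i$ be the stationary mean. We label the arms so that arm 1 is the unique best arm, and put $\Delta_i=\mu_1-\mu_i$. With $R(t)$ the total reward by time $t$, the regret is

$$r(t)=t\mu_1-\mathbb E R(t).$$

Let $T_i(t)$ count the plays of arm $i$. Let $\lambda_i$ be the second largest eigenvalue of $P^i$, and $M^i_{x,y}$ the mean hitting time of $y$ from $x$. Define

$$\tau_i=\frac1{1-\lambda_i}\ge\frac12,\qquad M_i=\max_{x\ne y}M^i_{x,y},\qquad \ell_i=\log\Big(e+\frac{M_i}{\tau_i}\Big).$$

The player is given $B\in[1,\infty]$ such that $\tau_i\le B$ for all $i$. Our results are stated in terms of

$$\Phi_i(t)=\frac{\tau_i\log t}{\Delta_i}+\min\left\{B\log t,\ \Delta_iM_i\Big(\frac{\log t}{\ell_i}+\log|S^i|\Big)\right\},\tag{1}$$

which is nondecreasing in $\tau_i$ and $M_i$. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$.

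## III. The Two-Bound Sequencing (TBS) Algorithm

An arm that looks bad could still be best if it occasionally stays for a very long time in high-reward states. The player can exclude this possibility by using $B$, or by observing that every state is left quickly. TBS keeps one confidence bound for each argument. We omit the arm index, and let $\beta\ge1$ be a confidence parameter.

### A. The Structure of Epochs

The $k$th epoch of an arm, $k\ge1$, begins with $2^k$ consecutive plays. It ends as soon as, from the $2^k$th play on, the observed state equals the first state of the epoch, or when $2^{k+1}$ plays have been made. The epoch is *closed* if its last and first states agree.

### B. The Block Bound

Let $b=\lceil B\rceil$ and $m=\lfloor 2^k/(3b)\rfloor$. After epoch $k$, select $m$ blocks of $b$ consecutive states from its first $2^k$ states. The first block starts at the first state. Each later block starts an independent $\mathrm{Binomial}(2b,1/2)$ number of steps after the last state of the previous block.

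Let $Y_1,\dots,Y_m$ be the block averages, $\bar Y$ their mean, and $V=m^{-1}\sum_j(Y_j-\bar Y)^2$. Set

$$W^{\rm bl}(\beta)=12\sqrt{V\beta/m}+32\beta/m.$$

The block bound is $\bar Y+W^{\rm bl}(\beta)$. It is infinite if $B=\infty$ or $m=0$.

### C. The Loop Bound

Each arm keeps a stitched path $X_0,X_1,\dots$, initially its first epoch. In each later epoch, the player waits until the last state of this path is observed and appends all subsequent observations of that epoch. If that state is not observed, nothing is appended.

Call $n\ge1$ a *return index* if $X_n=X_0$. For such an $n$, let $n_{xy}$ count the transitions $x\to y$ in $X_0,\dots,X_n$. Since this walk is closed,

$$n_x:=\sum_yn_{xy}=\sum_yn_{yx}.$$

Put $\hat\pi_x=n_x/n$ and $\hat\mu=\sum_x\hat\pi_xx$, and define

$$\hat{\mathcal E}(g)=\frac1{2n}\sum_{x,y}n_{xy}(g_x-g_y)^2,\qquad \hat\tau=\sup_g\frac{\operatorname{Var}_{\hat\pi}g}{\hat{\mathcal E}(g)},\qquad \hat M=\sup_g\frac{(\operatorname{sp}g)^2}{\hat{\mathcal E}(g)}.$$

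Here $\operatorname{sp}g=\max g-\min g$, and the suprema are over nonconstant functions on $S$. These are the relaxation time and the largest commute time of the symmetrized empirical chain. Set

$$W^{\rm lp}(\beta)=24\sqrt{\frac{\hat\tau\beta}{n}}+400\,\frac{\hat\tau\beta}{n}\exp\Big(\frac{18\hat M\beta}{n}\Big).\tag{2}$$

We put $W^{\rm lp}=\infty$ if the walk has not visited every state. The loop bound is $\hat\mu+W^{\rm lp}(\beta)$ at the largest available return index, and is infinite if there is none.

### D. The Selection Rule

1. At the start of an epoch, at time $s$, set $\beta_s=4\log(2s)$.
2. For each arm, let $U_i(s)$ be the smaller of its two bounds at level $\beta_s$. An unplayed arm has $U_i(s)=\infty$.
3. Play the next epoch of an arm maximizing $U_i(s)$, and return to step 1.

## IV. Regret Analysis

Both theorems are proved in the Appendix.

### A. The Lower Bound

**Theorem 1.** *Fix $N\ge2$ and $B\le\infty$. For each $i\ge2$, fix*

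$$0<\Delta_i\le\tfrac18,\qquad 2\le\tau_i\le B/9,\qquad |S^i|\ge3,\qquad M_i\ge32\max\{\tau_i,|S^i|\}.$$

*There are an instance $\mathcal I$ and a finite family $\mathcal A$ of instances, with common state spaces and frozen passive arms, that have the following properties.*

*In $\mathcal I$, arm 1 is i.i.d. and uniform on two states. Arm $i\ge2$ has gap $\Delta_i$, $|S^i|$ states, relaxation time at most $\tau_i$, and mean hitting times at most $M_i$. All relaxation times in $\mathcal A$ are at most $B$.*

*For every $t\ge\max_{i\ge2}(M_i/\Delta_i)^8$, every policy with $r(t)\le\sqrt t$ on each member of $\mathcal A$ satisfies*

$$r(t)\ge c\sum_{i=2}^N\Phi_i(t)\quad\text{on }\mathcal I.$$

The policy may be randomized and may know $t$, $\mathcal I$ and $\mathcal A$. Some requirement on $\mathcal A$ is necessary to exclude the policy that always plays arm 1.

### B. The Upper Bound

**Theorem 2.** *On every instance of Section II, under any passive dynamics, TBS satisfies*

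$$r(t)\le C\Big(\sum_{i=2}^N\Phi_i(t)+M_1\Big)\qquad\text{for all }t\ge1+\max_iM_i.$$

In $\mathcal I$ we have $M_1=2$, so the two bounds agree. In the members of $\mathcal A$, all relaxation and hitting times are at most $2\max_iM_i$. Hence TBS meets the hypothesis of Theorem 1 once $t\ge(CN\max_iM_i/\min_{i\ge2}\Delta_i)^8$.

### C. Theoretical Comparison with RCA, DSEE and ASR

*A loose bound.* When ASR is tuned with $B$, its coefficient of $\log t$ includes a term of order $r_{\max}^2B/\Delta_i$ for each bad arm, where $r_{\max}=\max_i\sum_{x\in S^i}x$. It also includes terms proportional to $1/\pi_{\min}$, the inverse of the smallest stationary probability. RCA and DSEE likewise explore in proportion to $B$. Under TBS the coefficient is $O(\tau_i/\Delta_i+B)$. Overestimating the relaxation time by a factor of up to $1/\Delta_i$ therefore costs only a constant factor.

*No bound.* Take $N=2$, $\Delta_2=1/8$, $|S^2|=3$, $M_2=M$ and $\tau_2=\sqrt M$, with $M$ large. The instance $\mathcal I$ has $\pi_{\min}=2/\sqrt M$, and the tuning constant $L$ of [1] is $O(\sqrt M)$. The coefficient of $\log t$ in [1, Theorem 1] is then

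$$O(\sqrt L/\pi_{\min}+L)=O(M^{3/4}).$$

By Theorem 1 with $B=\infty$, every policy with regret $o(\sqrt t)$ on all instances has

$$\liminf_{t\to\infty}\frac{r(t)}{\log t}\ge\frac{cM}{\log M}$$

on this instance. No method of estimating the eigenvalue gap can therefore preserve the ASR bound.

*Many states.* Let $B=\infty$, and let $|S^i|$ and $t$ be fixed positive powers of $M_i$ in the range of Theorem 1. Then $\Phi_i(t)$ is at least of order $\Delta_iM_i\log t$. The hitting-time scaling of RCA is unavoidable in this regime.

## V. Conclusion

Expression (1) gives the worst-case cost of a bad arm, up to universal constants, as the player's bound on the relaxation times ranges from accurate to absent. We have not optimized the constants or the polynomial threshold on $t$. The lower bound uses frozen passive arms, and makes no claim about the narrower model in which passive arms are known to follow $P^i$.

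## VI. Appendix

We prove Theorem 1 first, and then Theorem 2. For a reversible chain with stationary law $\pi$, write

$$\mathcal E(g)=\tfrac12\sum_{x,y}\pi_xP_{xy}(g_x-g_y)^2.$$

The Poincaré inequality, the Dirichlet principle for commute times, and the return-time formula give [21]

$$\operatorname{Var}_\pi g\le\tau\mathcal E(g),\qquad(\operatorname{sp}g)^2\le2M\mathcal E(g),\qquad1/\pi_x\le M+1.\tag{3}$$

The constant $\tau$ in the first inequality is optimal. Iterating Markov's inequality shows that a hitting time exceeds $u$ with probability at most $Ce^{-cu/M}$.

Let $f(x)=x$, and let $v$ solve the Poisson equation $v-Pv=f-\mu$. Then

$$\operatorname{sp}v\le M,\qquad \operatorname{sp}v\lesssim\tau\log(M+1).\tag{4}$$

For the first bound, $v(x)-v(y)$ is the expected sum of $f-\mu$ from $x$ until $y$ is hit. For the second, take $v=\frac12\sum_{j\ge0}(\frac{I+P}2)^j(f-\mu)$. Its $j$th term at $x$ has absolute value at most $\min\{1,\pi_x^{-1/2}e^{-j/(2\tau)}\}$.

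We also use two published inequalities.

- *Ville's inequality.* A nonnegative martingale of mean one ever reaches $e^\beta$ with probability at most $e^{-\beta}$.
- *Matrix Chernoff* [20]. Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$, whose mean is at least $uI$. Its least eigenvalue is below $u/2$ with probability at most $de^{-u/(8R)}$.

### A. Proof of Theorem 1

**Step 1: A family of chains.** Given a positive probability vector $\nu$ and holding times $\theta_x\ge1$, let

$$P(x,y)=(1-1/\theta_x)\mathbf 1\{x=y\}+\nu_y/\theta_x.$$

Thus the state is redrawn from $\nu$ with probability $1/\theta_x$. The chain is irreducible, aperiodic and reversible, with $\pi_x=\nu_x\theta_x/Z$, where $Z=\sum_x\nu_x\theta_x$. Any positive $\pi$ and any such $\theta$ determine a chain of this form.

We have $\mathcal E(g)=\operatorname{Var}_\nu(g)/Z$ and $\operatorname{Var}_\pi g\le\sum_x\pi_x(g_x-\nu g)^2$. Hence the relaxation time is at most $\max_x\theta_x$. Counting redraws gives

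$$M_{x,y}=\theta_x+\sum_{z\ne y}\frac{\nu_z\theta_z}{\nu_y}\le\theta_x+\frac{\theta_y}{\pi_y}.\tag{5}$$

The Poisson equation is solved by $v(x)=\theta_x(x-\mu)$.

**Step 2: The instance.** Arm 1 is i.i.d. and uniform on $\{1/4,3/4\}$, with initial state $1/4$. Fix a bad arm, omit its index, and put $J=|S|-3$. Its chain is specified as follows.

| State | Holding time $\theta$ | Stationary probability $\pi$ |
|---|---|---|
| $p$ | $\tau$ | $1/8$ |
| $z_0$ | $\tau$ | $2\tau/M$ |
| $z_1,\dots,z_J$ | $1$ | $2/M$ each |
| $o$ | $1$ | the remainder, at least $3/4$ |

The states other than $o$ have distinct rewards in $[7/8,1]$. The reward of $o$ is chosen so that $\mu=1/2-\Delta$. It is positive because the other states contribute at most $1/4$ to the mean. The arm starts at $o$.

By Step 1, the relaxation time is at most $\tau$ and the hitting times are at most $\tau+M/2\le M$. Also $Z=(\sum_x\pi_x/\theta_x)^{-1}\le4/3$.

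**Step 3: The alternatives.** For each $x\ne o$, define $Q^x$ by replacing $\theta_x$ and $\nu$ with

$$\theta'_x=\min\{B,\ \theta_x(1+8\Delta/\pi_x)\},\qquad\nu'=\frac{\nu+\alpha\delta_x}{1+\alpha},$$

where $\alpha$ solves $(\nu_x+\alpha)\theta'_x=Z(\pi_x+8\Delta)$. If the second term attains the minimum, then $\alpha=0$. In all cases, since $B\ge\theta_x$,

$$0\le\alpha\le8\Delta Z/B\le11\Delta/B.\tag{6}$$

The relaxation time of $Q^x$ is at most $\min\{B,M\}$. Each ratio $\theta_y/\pi_y$ at most doubles, so (5) bounds its hitting times by $2M$. Its stationary law is $(\pi+8\Delta\delta_x)/(1+8\Delta)$. Since $x-\mu\ge3/8+\Delta$ and $\Delta\le1/8$, its mean satisfies

$$\tfrac12+\Delta\le\mu+\frac{8\Delta}{1+8\Delta}(x-\mu)\le\tfrac34.$$

The family $\mathcal A$ consists of all instances obtained from $\mathcal I$ by replacing one bad arm by one of its chains $Q^x$.

In all these instances, each arm starts at its only state with reward below its mean. That state minimizes $v$. If $X_1,X_2,\dots$ is the trajectory of an arm and $T$ is its number of plays by time $t$, optional stopping gives

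$$\mathbb E\sum_{j=1}^T(X_j-\mu)=v(X_1)-\mathbb Ev(X_{T+1})\le0.$$

The regret is therefore at least the sum of the gaps times the expected numbers of plays. It suffices to prove $\Delta\,\mathbb E_{\mathcal I}T\ge c\Phi(t)$ for our fixed arm.

Under $Q^x$, each play of another arm has gap at least $\Delta$. The hypothesis and $t\ge(M/\Delta)^8$ give, for every $n\le t/2$,

$$\Pr\nolimits_{Q^x}(T<n)\le\frac2{\Delta\sqrt t}\le\eta:=\frac2Mt^{-3/8}.\tag{7}$$

The event $\{T<n\}$ is determined by $X_1,\dots,X_n$, the other arms' trajectories and the policy's randomization. Every $n$ used below is at most $1+t^{1/4}\log t\le t/2$.

**Step 4: The states $p$ and $z_0$.** Let $x\in\{p,z_0\}$, $q=1/\tau\le1/2$ and $\Lambda=\theta'_x/\tau\ge1$. The Bernoulli divergence $\kappa=\mathrm{kl}(q,q/\Lambda)$ satisfies

$$\kappa\le\min\{q\log\Lambda,\ 2q(\Lambda-1)^2\}.$$

The first bound drops a nonpositive term, and the second is the chi-square bound.

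Reveal at each transition the redraw coin and the draw from $\nu$. This shows that the divergence of a row of $P$ from that of $Q^x$ is at most $\alpha$, plus $\kappa$ in row $x$. By stationarity of $\pi$, we have $\Pr_{\mathcal I}(X_j=x)\le\pi_x/\pi_o$. Hence the divergence between the laws of the first $n$ states is at most $(n-1)d_x$, for any $d_x\ge\alpha+\frac43\pi_x\kappa$.

For $x=p$, the assumption $B\ge9\tau$ gives $\alpha=0$ and $\Lambda=1+64\Delta$. For $x=z_0$, we have $\log\Lambda\le\ell$. We may therefore take

$$d_p=1400\Delta^2/\tau,\qquad d_{z_0}=11\Delta/B+3\ell/M.$$

Put $n=1+\lfloor\log t/(6d_x)\rfloor$. If $\Pr_{\mathcal I}(T<n)\ge1/2$, data processing and (7) would give

$$\tfrac16\log t\ge\tfrac12\log(1/\eta)-\log2\ge\tfrac3{16}\log t,$$

which is false. Thus $\mathbb E_{\mathcal I}T\ge n/2\ge\log t/(12d_x)$. The two choices of $x$ yield

$$\Delta\,\mathbb E_{\mathcal I}T\ge\frac{c\tau\log t}{\Delta},\qquad\Delta\,\mathbb E_{\mathcal I}T\ge c\min\Big\{B,\frac{\Delta M}{\ell}\Big\}\log t.\tag{8}$$

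**Step 5: The remaining states.** If $J\le3$, then $\log|S|\le\log t/\ell$ and (8) suffices. Let $J\ge4$ and

$$n=1+\Big\lfloor\min\Big\{\frac M8\log J,\ \frac{B\log t}{88\Delta}\Big\}\Big\rfloor.$$

Generate $X_2,\dots,X_n$ using $n-1$ independent draws from $\nu$, some possibly unused. For $j\ge1$ we have $\nu(z_j)\le3/M$. So all draws miss $z_j$ with probability at least $e^{-4(n-1)/M}\ge J^{-1/2}$.

These $J$ events are pairwise negatively correlated. The number of missed states therefore has mean at least $\sqrt J$ and variance at most its mean. By Chebyshev's inequality, all of $z_1,\dots,z_J$ are visited with probability at most $J^{-1/2}\le1/2$.

On paths of $n$ states that avoid $z_j$, the likelihood ratio of $P$ to $Q^{z_j}$ is at most $(1+\alpha)^{n-1}\le t^{1/8}$, by (6). Together with (7), this gives

$$\Pr\nolimits_{\mathcal I}(T<n)\le\tfrac12+Jt^{1/8}\eta\le\tfrac34.$$

Hence $\Delta\,\mathbb E_{\mathcal I}T\ge c\min\{B\log t,\Delta M\log|S|\}$. Averaging this with the two bounds in (8) proves the theorem. $\square$

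### B. Proof of Theorem 2

We first validate the two confidence bounds, then control $\hat\tau$ and $\hat M$, and finally count epochs.

After the epoch in progress at time $t$, let the arms take epochs in turn forever. This does not change $r(t)$, and it makes every stitched path infinite. The decision to append a transition is made before that transition is observed, so the stitched path of arm $i$ is a Markov trajectory with matrix $P^i$.

**Step 1: The block bound.**

**Lemma 1.** *Fix $k$ with $m\ge1$, and fix $\beta\ge1$. With probability at least $1-(M+1)(2k+5)e^{-\beta}$,*

$$|\bar Y-\mu|\le W^{\rm bl}(\beta)\lesssim\sqrt{\tau\beta/2^k}+B\beta/2^k.$$

*Proof.* By (3), we may assume that the epoch starts in stationarity, at the cost of the factor $M+1$. The blocks $\xi_1,\dots,\xi_m$ then form a stationary Markov chain. Let $\mathcal K$ be its transition operator.

The kernel across a gap between blocks is $(\frac{I+P}2)^{2b}$. Its norm on mean-zero functions is at most $e^{-b/\tau}\le1/2$. Conditioning on the two states at the ends of a gap therefore gives

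$$|\langle u,\mathcal Kw\rangle|\le|\mathbb Eu||\mathbb Ew|+\tfrac12\sqrt{\operatorname{Var}u\operatorname{Var}w}\le\sqrt{q(u)q(w)},$$

where $q(u)=\frac12\mathbb Eu^2+\frac12(\mathbb Eu)^2$.

Let $\psi$ be a mean-zero function of a block with $|\psi|\le1$, and let $|\lambda|\le1/2$. Put $F=(1+\lambda\psi)/(1+\lambda\psi/2)$. Then $F/(2-F)=1+\lambda\psi$ has mean one, so Cauchy–Schwarz gives

$$q(\sqrt Fu)\le\tfrac12\mathbb E[Fu^2]+\tfrac12\mathbb E[(2-F)u^2]=\mathbb Eu^2.$$

Thus the operator $\sqrt F\mathcal K\sqrt F$ has norm at most one. Concavity gives $\mathbb EF\le1$, and so

$$\mathbb E\prod_jF(\xi_j)=\big\langle\sqrt F,(\sqrt F\mathcal K\sqrt F)^{m-1}\sqrt F\big\rangle\le1.$$

We have $\log F\ge\lambda\psi/2-\lambda^2\psi^2$. Writing bars for averages over the blocks, Markov's inequality shows that with probability at least $1-e^{-\beta}$,

$$\tfrac\lambda2\,\overline\psi\le\beta/m+\lambda^2\,\overline{\psi^2}.\tag{9}$$

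Apply (9) to $\psi=Y-\mu$ with $\lambda=\pm2^{-j}$, $2\le j\le k+3$. Since $\overline{\psi^2}\le V+|\overline\psi|$, we obtain

$$|\bar Y-\mu|\le\frac{4\beta}{\lambda m}+4\lambda V$$

for each positive $\lambda$ in this grid. Choose the largest one not exceeding $\min\{1/4,\sqrt{\beta/(mV)}\}$. It is within a factor two of that value, which gives $|\bar Y-\mu|\le W^{\rm bl}(\beta)$.

Next, $\sigma^2:=\operatorname{Var}Y\le2\tau/b$. Indeed, an eigenvalue $\gamma<1$ contributes the factor $b+2\sum_{j=1}^{b-1}(b-j)\gamma^j$ to the variance of a block sum. This is at most $2b\tau$ if $\gamma\ge0$, and at most $b\le2b\tau$ if $\gamma<0$.

Apply (9) once more, with $\psi=(Y-\mu)^2-\sigma^2$ and $\lambda=1/4$. Since $\psi^2\le\psi+2\sigma^2$, we get

$$V\le\overline\psi+\sigma^2\le6\tau/b+16\beta/m.$$

The bound on $W^{\rm bl}$ follows from $bm\ge2^k/6$ and $b\le2B$. We have used (9) $2k+5$ times. $\square$

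**Step 2: The loop bound.**

**Lemma 2.** *Fix $\beta\ge1$ and $t\ge1$. With probability at least $1-2(1+\log_2t)e^{-\beta}$, we have $|\hat\mu-\mu|\le W^{\rm lp}(\beta)$ at every return index $n\le t$.*

*Proof.* We bound $\varepsilon=\mu-\hat\mu$ from above. The other direction follows on replacing $f$ by $1-f$. Write $D=\beta/n$, and define

$$h(z)=\log\cosh(z/2),\qquad H(g)=\frac1n\sum_{x,y}n_{xy}h(g_x-g_y).$$

*A family of martingales.* For each $a\in\{1,2,4,\dots\}$ with $a\le t$, let

$$w=a+\max v-v,\qquad\rho=1/w,\qquad g=\log\rho.$$

Then $Pw(x)=w_x-(\mu-x)$. The factor

$$\frac{w_x+w_y}{2w_x-(\mu-x)}$$

associated with a transition $x\to y$ is positive and has conditional mean one. Its logarithm is at least

$$h(g_x-g_y)+\tfrac12(g_x-g_y)+\tfrac12(\mu-x)\rho_x.$$

The middle terms cancel on a closed walk. By Ville's inequality, outside an event of probability $(1+\log_2t)e^{-\beta}$,

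$$H(g)+\tfrac12\sum_x\hat\pi_x(\mu-x)\rho_x\le D\tag{10}$$

for all these $a$ and all return indices.

The rest of the proof is deterministic. We may assume $\varepsilon>0$ and $W^{\rm lp}(\beta)<1$. In particular, every state has been visited. Also $\hat\tau\ge1/2$, because both marginals of $n_{xy}/n$ equal $\hat\pi$.

*Slicing.* We have $h(z)\ge\min\{z^2,|z|\}/9$. This follows from $h(z)\ge z^2/8-z^4/192$ for $|z|\le1$, and from convexity for $|z|\ge1$.

For real $\gamma$ and integer $j$, let $\varphi_j=\min\{1,(g-\gamma-j)_+\}$. Across any pair of states, the absolute increments of the $\varphi_j$ are at most one and sum to that of $g$. Therefore

$$\sum_j\hat{\mathcal E}(\varphi_j)\le\tfrac92H(g).\tag{11}$$

With $\gamma=\min g$, there are $\lfloor\operatorname{sp}g\rfloor$ slices of span one, each with energy at least $1/\hat M$. Hence

$$\operatorname{sp}g\le1+\tfrac92\hat MH(g).\tag{12}$$

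Now let $d$ be a $\hat\pi$-median of $\max v-v$. Put $\rho_0=1/(a+d)$ and take $\gamma=\log\rho_0$. Each of $\varphi_0$ and $1-\varphi_{-1}$ vanishes on at least half of the $\hat\pi$-mass, so its second moment is at most twice its variance. For $u=\min\{1,|g-\gamma|\}$, (11) gives

$$\hat\pi(u^2)\le9\hat\tau H(g).$$

Where $g\le\gamma+1$, we have $|\rho-\rho_0|\le2\rho_0u$. Elsewhere $u=1$ and $|\rho-\rho_0|\le1/a$. Thus, for $a\ge18\hat\tau$,

$$\hat\pi|\rho-\rho_0|\le6\rho_0\sqrt{\hat\tau H(g)}+\frac{9\hat\tau H(g)}a\le H(g)+18\hat\tau\rho_0^2.$$

The sum in (10) is at least $\varepsilon\rho_0-\hat\pi|\rho-\rho_0|$. Consequently,

$$H(g)+\varepsilon\rho_0\le2D+18\hat\tau\rho_0^2.\tag{13}$$

*Choice of $a$.* Put $a_*=3\sqrt{\hat\tau/D}$. Let $a$ be the least power of two such that $a\ge18\hat\tau$ and $a+d\ge a_*$. Since $\hat\tau D<1/576$ and $D\ge1/n$, we have $a<\max\{36\hat\tau,2a_*\}\le n$. So this $a$ belongs to our family, and (13) gives

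$$H(g)\le4D,\qquad\varepsilon\le4D(a+d).$$

By minimality, either $a/2+d<a_*$ or $a<36\hat\tau$. In the first case, $\varepsilon\le8Da_*=24\sqrt{\hat\tau D}$. In the second, $\max\rho=1/a$ and (12) give

$$a+d\le ae^{\operatorname{sp}g}\le36\hat\tau e^{1+18\hat MD}.$$

Then $\varepsilon\le400\hat\tau De^{18\hat MD}$, as required. $\square$

**Step 3: The empirical parameters.**

Call epoch $k$ *good* if, at its end, the largest return index satisfies $n\ge2^{k-2}$, the corresponding walk visits every state, $\hat\tau\le48\tau$, and $\hat M\le32M$. Let $G$ be the sum of $2^k$ over the epochs that are not good.

**Lemma 3.** *$\mathbb EG\lesssim M\log|S|$.*

*Proof.* Fix $k$ and put $n_0=2^{k-2}$. Two applications of the hitting-time tail bound show that, except with probability $Ce^{-cn_0/M}$, the stitched path has at least $2n_0$ transitions after epoch $k$ and has a return index in $[n_0,2n_0]$.

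For positive $w$, the product $\prod_{j<n}w(X_{j+1})/Pw(X_j)$ is a martingale of mean one. At a return index it equals $\prod_{j<n}w(X_j)/Pw(X_j)$. Its logarithm is then at least

$$\sum_yn_y\frac{(w-Pw)(y)}{w(y)}.$$

Fix $x$ and put $\zeta(y)=M_{y,x}$, with $\zeta(x)=0$. Then $\zeta-P\zeta=1-\mathbf 1_{\{x\}}/\pi_x$. The choices $w=M+\zeta$ and $w=2M-\zeta$ make the logarithm at least

$$\frac n{2M}-\frac{n_x}{\pi_xM}\qquad\text{and}\qquad\frac{n_x}{2\pi_xM}-\frac nM,$$

respectively. By Ville's inequality, except with probability $2|S|e^{-n_0/(4M)}$,

$$\pi/4\le\hat\pi\le3\pi\quad\text{at all return indices }n\ge n_0.\tag{14}$$

The successive transitions from a state $x$ are i.i.d. with law $P(x,\cdot)$, independently across states. Let $\mathcal L_u(g)$ be the sum of $\frac12(g_x-g_y)^2$ over the first $\lceil u\pi_x\rceil$ transitions $x\to y$ from each $x$. Its mean is at least $u\mathcal E(g)$, and by (3) each summand is at most $M\mathcal E(g)$.

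Apply matrix Chernoff on functions modulo constants, with inner product $\mathcal E$. It gives $\mathcal L_u\ge(u/2)\mathcal E$ except with probability $|S|e^{-u/(8M)}$. Use this for all $u=2^jn_0/4$, $j\ge0$. If a return index $n$ lies in $[2^jn_0,2^{j+1}n_0)$, then (14) gives

$$n\hat{\mathcal E}\ge\mathcal L_u\ge(n/16)\mathcal E.$$

Together with (3) and (14), this yields $\hat\tau\le48\tau$ and $\hat M\le32M$.

Epoch $k$ therefore fails to be good with probability at most $\min\{1,C|S|e^{-c2^k/M}\}$. Multiplying by $2^k$ and summing over $k$ proves the lemma. $\square$

At a good epoch, with $D=\beta/n$, (2) gives

$$W^{\rm lp}(\beta)\lesssim\sqrt{\tau D}\,\big(1+\sqrt{\tau D}\,e^{576MD}\big).$$

Suppose $D\le c_0\min\{\Delta^2/\tau,\ell/M\}$ with $c_0\le1/2304$, and write $z=M/\tau$. Then

$$\sqrt{\tau D}\,e^{576MD}\le\min\Big\{1,\frac{\log(e+z)}z\Big\}^{1/2}(e+z)^{1/4}\le C.$$

Hence $W^{\rm lp}(\beta)<\Delta/2$ if $c_0$ is a small enough universal constant. It follows that, at the end of any epoch $k$,

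$$W^{\rm lp}(\beta)\ge\Delta/2\quad\Longrightarrow\quad2^k\le G+C\Big(\frac\tau{\Delta^2}+\frac M\ell\Big)\beta.\tag{15}$$

**Step 4: Counting epochs.**

Let $K_i$ be the number of epochs of arm $i$ begun by time $t$, so that $2^{K_i}\le2t$. Let $s^*$ be the last time $s\le t$ at which an epoch begins with $U_1(s)<\mu_1$, or zero if there is none.

By Lemmas 1 and 2, with a union bound over $k\le\log_2s$, this happens at time $s$ with probability at most $CM_1s^{-4}\log^2(2s)$. Therefore

$$\mathbb Es^*\le M_1+C\sum_{s>M_1}M_1s^{-3}\log^2(2s)\lesssim M_1.$$

An epoch begun at time $s$ lasts at most $4s$ plays. Hence the sum of $2^{K_i}$ over arms whose last epoch began by time $s^*$ is at most $5s^*$.

Fix $i\ge2$. Since $t\ge M_i+1$, the conclusions of Lemmas 1 and 2 hold for this arm at level $\beta_t$, for all data available by time $t$, except with probability $C/t$. The exceptional event contributes $O(1)$ to $\mathbb E2^{K_i}$.

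Outside that event, suppose that $K_i\ge2$ and that the last epoch of arm $i$ began at a time $s>s^*$. Then $U_i(s)\ge\mu_1$. Both radii increase with $\beta$, so after epoch $K_i-1$ both $W^{\rm bl}(\beta_t)$ and $W^{\rm lp}(\beta_t)$ were at least $\Delta_i/2$. Lemma 1 and (15) imply

$$2^{K_i}\lesssim\frac{\tau_i\log t}{\Delta_i^2}+\min\Big\{\frac{B\log t}{\Delta_i},\ \frac{M_i\log t}{\ell_i}+G_i\Big\}.$$

If no block was available, the bound involving $B$ follows instead from $2^{K_i-1}<6B$. Taking expectations and using Lemma 3, we obtain

$$\sum_{i\ge2}\Delta_i\,\mathbb E2^{K_i}\lesssim M_1+\sum_{i\ge2}\Phi_i(t).\tag{16}$$

**Step 5: From epochs to regret.**

Consider epoch $k$ of arm $i$, cut off at time $t$ if necessary. By the Poisson equation and optional stopping, its conditional expected loss relative to $\mu_i$ is at most

$$1+\mathbb E\big[v(\text{last state})-v(\text{first state})\big].\tag{17}$$

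The term 1 accounts for the last play. The loss is also at most $2^{k+1}$.

For arm 1, the epochs with $2^k\le M_1$ lose at most $4M_1$ in total. A later epoch fails to close with probability at most $M_1/2^k$, and these probabilities sum to at most two. At most one epoch is cut off. By (4) and (17), arm 1 contributes at most $7M_1+1+\log_2t$ to the regret.

For a bad arm, put $A_i=1+\operatorname{sp}v$. By (4), $A_i\lesssim\tau_i\log t$. Epoch $k$ has expected loss relative to $\mu_1$ at most

$$\Delta_i2^{k+1}+\min\{2^{k+1},A_i\}.$$

Over the epochs with $2^k\le A_i/\Delta_i$, the minima sum to at most $4A_i/\Delta_i$. In every later epoch, the minimum is at most $\Delta_i2^k$. Arm $i$ therefore contributes at most

$$4A_i/\Delta_i+6\Delta_i\,\mathbb E2^{K_i}.$$

Summing over the arms and applying (16) proves Theorem 2. $\square$
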